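\documentclass[10pt,a4paper]{article}
\usepackage{amsthm,amssymb,amsmath,dsfont,fullpage}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\blt}{\boldsymbol}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\title{A Short Proof of the Halfin--Whitt Limit for a Markovian\\
Layered Queueing Model in Electric Vehicle Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A charging station for electric vehicles (EVs) can run short of both parking
spaces and power. Aveklouris, Vlasiou, and Zwart modeled such a station as a
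layered queue with Poisson arrivals and independent exponential parking times
and charging requirements. They showed that, in the Halfin--Whitt regime and
for convergent initial states, the scaled numbers of uncharged and of parked
EVs converge to a reflected diffusion with piecewise linear drift. We give a
short proof of this theorem. Because the drifts are monotone, an elementary
inequality bounds the distance between two solutions by the distance between
their inputs. Applied to pairs of coupled stations, it shows that the scaled
paths form a Cauchy sequence, and it gives existence and uniqueness of the
limit along the way. The only limit theorems we quote are the functional
central limit theorem for the Poisson process and Skorokhod's representation
theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

An electric vehicle (EV) that visits a charging station competes for two
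resources. It needs a parking space, and once parked it shares a limited
supply of power with the other EVs whose batteries are not yet full.
Aveklouris, Vlasiou, and Zwart \cite{AVZ} describe this interaction by a
Markovian queue with two layers. Their main limit theorem,
\cite[Theorem~4.5]{AVZ}, concerns the Halfin--Whitt regime \cite{HW}, in which
both resources match their offered loads up to a square-root term. It states
that if the scaled initial states converge, then the scaled numbers of
uncharged and of parked EVs converge jointly to a reflected diffusion.

This paper gives a simpler proof of that theorem, with no added assumptions.
We start from the observation that the drift and the reflection both push a
higher path towards a lower one. As a result, two solutions of the
one-dimensional reflected equation differ by at most twice the uniform
distance between their inputs. We use this estimate to compare the stations
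\emph{with each other}. Comparing the $n^{\text{th}}$ station with a fixed one
bounds its scaled path, which forces the random time changes to converge.
Comparing the $n^{\text{th}}$ station with the $m^{\text{th}}$ then shows that
the paths form a Cauchy sequence. Thus, nothing has to be known in advance
about the limiting equation: the queues construct its solution.

The proof in \cite{AVZ} follows the martingale method surveyed by Pang,
Talreja, and Whitt \cite{PTW}, and it has four parts. The integral equations
are shown to define a continuous map, by means of
\cite[Theorems~4.1 and~7.3]{PTW}. The noise terms are shown to be martingales,
by multiparameter optional stopping. A fluid limit is derived from stochastic
boundedness of these martingales. Last, the martingale central limit theorem
is applied. The shortest alternative known to us is to adapt the
martingale-free argument that \cite[Sections~4.2--4.3]{PTW} gives for the
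$M/M/\infty$ queue, following Mandelbaum and Pats \cite{MP}. That route still
needs the existence and continuity theorems for the integral equations,
including the reflected one, and a separate fluid limit from the strong law of
large numbers. In our proof, one comparison lemma takes over all of this work.
We use no martingales, tightness criteria, reflection mapping theorem, Picard
iteration, or Gronwall inequality.

Several of the ingredients are well known. Combining a limit theorem for
Poisson processes with random time changes goes back to Kurtz \cite{Kurtz}; see
also \cite{MP}. That a bound on the diffusion scale makes the time changes
converge is used in \cite[Section~6.1]{PTW} and in \cite{AVZ}. Our comparison
lemma adapts the last-exit argument that proves uniqueness for the Skorokhod
problem \cite[Lemma~3.6.14]{KS}, and without drift it is the classical
Lipschitz bound for one-sided reflection. Treating a monotone drift and a
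barrier together is the viewpoint of \cite{Cepa,MRST}, and obtaining solutions
of reflection problems as limits of solutions is standard; see
\cite{Ramanan}. We do not claim these devices as new. Our contribution is the
short and complete proof that results from combining them.

The rest of the paper has four sections. Section~\ref{sec:model} describes the
model and its dynamics, and Section~\ref{sec:diffusion} states the limit
theorem. The proofs are collected in Section~\ref{sec:proofs}, and
Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

We first fix the notation and then recall the model of \cite{AVZ}.

\subsection{Preliminaries}\label{sec:prelim}

Let $x\wedge y:=\min\{x,y\}$. We denote by $\D^k$ the space of
right-continuous functions from $[0,\infty)$ to $\R^k$ with left limits,
equipped with the $J_1$ topology, and we put $\D:=\D^1$. For
$\blt x\in\D^k$, let
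$\|\blt x\|_T:=\max_i\sup_{0\le t\le T}|x_i(t)|$. Convergence in
$\|\cdot\|_T$ for every $T$ is called u.o.c.\ convergence. It is equivalent to
$J_1$ convergence when the limit is continuous. The symbol $\dto$ stands for
convergence in distribution.

We quote two classical results \cite[Theorems~14.6 and~6.7]{Bill}.
\begin{enumerate}
\item[(A)] \emph{Poisson functional central limit theorem.} If $N(\cdot)$ is a
unit-rate Poisson process, then $(N(n\,\cdot)-n\,\cdot)/\sqrt n$ converges in
distribution in $\D$ to a standard Brownian motion.
\item[(B)] \emph{Skorokhod's representation theorem.} If $\xi^n\dto\xi$ in a
separable metric space, then there are random elements with the same
individual laws, defined on one probability space, that converge almost
surely.
\end{enumerate}

\subsection{Model description}

The station has $K$ parking spaces. EVs arrive as a Poisson process of rate
$\lambda$, and those that find every space taken are lost. Parking times and
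charging requirements are independent and exponential, with rates $\nu>0$ and
$\mu>0$, respectively. An EV departs when its parking time ends, whatever the
state of its battery. Let $Q(t)$ be the number of parked EVs at time $t$, and
let $Z(t)$ be the number of them that are not fully charged. These $Z(t)$
vehicles share an amount $Z(t)\wedge M$ of power, where $0<M\le K$. Hence,
$(Z(\cdot),Q(\cdot))$ is a Markov chain on the integer pairs with
$0\le z\le q\le K$, and it moves from $(z,q)$ to
\[
\begin{array}{llll}
(z+1,q+1)&\text{at rate }\lambda\ind{q<K},\qquad&
(z-1,q)&\text{at rate }\mu(z\wedge M),\\[2pt]
(z-1,q-1)&\text{at rate }\nu z,&
(z,q-1)&\text{at rate }\nu(q-z).
\end{array}
\]

\subsection{System dynamics}

Let $N_0,\dots,N_3$ be unit-rate Poisson processes, independent of each other
and of $(Z(0),Q(0))$. We use the usual time-change construction of the chain:
\begin{align}
Z(t)&=Z(0)+N_0(\lambda t)-N_1\Big(\mu\int_0^t (Z(s)\wedge M)\,ds\Big)
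      -N_2\Big(\nu\int_0^t Z(s)\,ds\Big)-Y(t),\label{eq:Z}\\
Q(t)&=Q(0)+N_0(\lambda t)-N_2\Big(\nu\int_0^t Z(s)\,ds\Big)
      -N_3\Big(\nu\int_0^t (Q(s)-Z(s))\,ds\Big)-Y(t).\label{eq:Q}
\end{align}
Here, $Y(t)$ counts the lost EVs, i.e., the arrival epochs $s\le t$ with
$Q(s-)=K$. Solved one event at a time, these equations define $(Z,Q,Y)$ as a
measurable function of the initial state and the Poisson processes. Almost
surely, no two events coincide, and the memoryless property gives the rates
listed above. The station is still full just after a loss, so
\begin{equation}\label{eq:loss}
\int_0^\infty\ind{Q(t)<K}\,dY(t)=0.
\end{equation}

\section{Diffusion approximation in the Halfin--Whitt regime}
\label{sec:diffusion}

Fix $\nu,\mu>0$ and $\beta,\kappa\in\R$. The $n^{\text{th}}$ station has the
following parameters:
\begin{enumerate}
\item $\lambda^n=n(\nu+\mu)$,
\item $M^n=n+\beta\sqrt n$,
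\item $K^n=\lambda^n/\nu+\kappa_n\sqrt n$, where $K^n$ is an integer and
$\kappa_n\to\kappa$.
\end{enumerate}
This is the scaling of \cite{AVZ}, with $\kappa_n$ in place of $\kappa$ to
allow for rounding. We take $n\ge n_0$, where $n_0$ is so large that
$0<M^n\le K^n$ for all such $n$. The scaled processes are
\[
\hat Z^n(\cdot):=\frac{Z^n(\cdot)-n}{\sqrt n},\qquad
\hat Q^n(\cdot):=\frac{Q^n(\cdot)-\lambda^n/\nu}{\sqrt n},\qquad
\hat Y^n(\cdot):=\frac{Y^n(\cdot)}{\sqrt n}.
\]
Further, put $b_1(x):=-\mu(x\wedge\beta)-\nu x$ and $b_2(x):=-\nu x$. Both
functions are nonincreasing and Lipschitz.

\begin{theorem}[Aveklouris, Vlasiou, and Zwart]\label{th:main}
Under the above scaling, assume that
$(\hat Z^n(0),\hat Q^n(0))\dto(\hat Z(0),\hat Q(0))$. Then
$(\hat Z^n,\hat Q^n,\hat Y^n)\dto(\hat Z,\hat Q,\hat Y)$ in $\D^3$. The limit
has continuous paths and satisfies
\begin{equation}\label{eq:SDE}
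\begin{split}
\hat Z(t)&=\hat Z(0)+\int_0^t b_1(\hat Z(s))\,ds
   +\sqrt{2(\nu+\mu)}\,W_{\hat Z}(t)-\hat Y(t),\\
\hat Q(t)&=\hat Q(0)+\int_0^t b_2(\hat Q(s))\,ds
   +\sqrt{2(\nu+\mu)}\,W_{\hat Q}(t)-\hat Y(t),
\end{split}
\end{equation}
together with
\begin{equation}\label{eq:regulator}
\hat Q\le\kappa,\qquad \hat Y\text{ is nondecreasing},\qquad \hat Y(0)=0,\qquad
\int_0^\infty\ind{\hat Q(t)<\kappa}\,d\hat Y(t)=0.
\end{equation}
Here, $(W_{\hat Z},W_{\hat Q})$ is a two-dimensional Brownian motion that is
independent of the initial state, has standard components, and satisfies
$2(\nu+\mu)\E{W_{\hat Z}(t)W_{\hat Q}(t)}=(2\nu+\mu)t$. The solution of
\eqref{eq:SDE}--\eqref{eq:regulator} is unique, both pathwise and in law, and
it is adapted to the completed filtration generated by the initial state and
this Brownian motion.
\end{theorem}

The proof, given in Section~\ref{sec:proofs}, proceeds in three stages.
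\begin{enumerate}
\item We bound the distance between two solutions of the deterministic
equations by the distance between their inputs (Lemma~\ref{lem:comparison} and
Proposition~\ref{prop:lipschitz}).
\item We couple the stations and observe that each of them solves these
equations; see \eqref{eq:input}.
\item We apply the bound twice, first to show that the scaled paths are
bounded and then to show that they form a Cauchy sequence.
\end{enumerate}

\section{Proofs}\label{sec:proofs}

\subsection{A comparison inequality}

\begin{definition}
Let $b:\R\to\R$ be nonincreasing and let $k\in(-\infty,\infty]$. A pair
$(x,y)\in\D^2$ solves $\mathcal R(b,k)$ with input $w\in\D$ if $y$ is
nondecreasing, $y(0)=0$, and
\[
x(t)=w(t)+\int_0^t b(x(s))\,ds-y(t)\le k\quad\text{for all }t\ge0,\qquad
\int_0^\infty\ind{x(t)<k}\,dy(t)=0.
\]
\end{definition}

\begin{lemma}\label{lem:comparison}
If $(x,y)$ and $(x',y')$ solve $\mathcal R(b,k)$ with inputs $w$ and $w'$, then
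$\|x-x'\|_T\le2\|w-w'\|_T$ for all $T>0$.
\end{lemma}

\begin{proof}
Let $\epsilon:=\|w-w'\|_T$ and
\[
f(t):=(x-x')(t)-(w-w')(t)=\int_0^t\big(b(x(u))-b(x'(u))\big)du-y(t)+y'(t).
\]
By symmetry, it suffices to show that the set
$A:=\{u\in[0,T]:f(u)>\epsilon\}$ is empty. For $u\in A$, we have
$x'(u)<x(u)\le k$. Hence, $b(x)\le b(x')$ on $A$, and $dy'$ has no mass on
$A$. In other words, $df\le0$ on $A$.

Suppose that $t\in A$. Since $f(0)=0$, we may define
$s:=\sup\{u\le t:f(u)\le\epsilon\}$. Then $(s,t]\subseteq A$, so
$f(s)\ge f(t)>\epsilon$. Thus $s\in A$ and $s>0$, which gives
$f(s-)\ge f(s)>\epsilon$. It follows that $f>\epsilon$ on $(s-\eta,s]$ for
some $\eta>0$, contrary to the definition of $s$.
\end{proof}

We call $\blt X=(z,q,y)\in\D^3$ a \emph{solution with input}
$\blt w=(w_1,w_2)$ if $(q,y)$ solves $\mathcal R(b_2,\kappa)$ with input $w_2$
and
\[
z(t)=w_1(t)+\int_0^t b_1(z(s))\,ds-y(t)\quad\text{for all }t\ge0.
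\]
The system \eqref{eq:SDE}--\eqref{eq:regulator} is of this form.

\begin{proposition}\label{prop:lipschitz}
If $\blt X$ and $\blt X'$ are solutions with inputs $\blt w$ and $\blt w'$,
then for all $T>0$,
\begin{equation}\label{eq:lipschitz}
\|\blt X-\blt X'\|_T\le(8+4\nu T)\,\|\blt w-\blt w'\|_T.
\end{equation}
\end{proposition}

\begin{proof}
Let $\epsilon:=\|\blt w-\blt w'\|_T$. Lemma~\ref{lem:comparison} gives
$\|q-q'\|_T\le2\epsilon$. Since $y(t)=w_2(t)-q(t)-\nu\int_0^tq(s)\,ds$, we
obtain $\|y-y'\|_T\le(3+2\nu T)\epsilon$. Last, $(z,0)$ solves
$\mathcal R(b_1,\infty)$ with input $w_1-y$, and likewise for $z'$. Hence, the
lemma gives $\|z-z'\|_T\le2(4+2\nu T)\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\emph{Step 1: coupling.}
Put $B_i^n(u):=(N_i(nu)-nu)/\sqrt n$. By (A) and independence, the vector
$(\hat Z^n(0),\hat Q^n(0),B_0^n,\dots,B_3^n)$ converges in distribution to
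$(\hat Z(0),\hat Q(0),B_0,\dots,B_3)$, where the $B_i$ are standard Brownian
motions, independent of each other and of the initial state. By (B), we may
assume that this convergence is almost sure, and hence u.o.c.\ for the paths.
We build the $n^{\text{th}}$ station from the $n^{\text{th}}$ vector through
\eqref{eq:Z}--\eqref{eq:Q}, which preserves its law. In Steps~2--4, we fix an
outcome outside the exceptional null set, so the argument is deterministic.

\medskip\noindent
\emph{Step 2: each station is a solution.}
The arguments of $N_1,N_2,N_3$ in \eqref{eq:Z}--\eqref{eq:Q} are
$n\tau_1^n(t)$, $n\tau_2^n(t)$, $n\tau_3^n(t)$, where
\begin{equation}\label{eq:clocks}
\begin{gathered}
\tau_1^n(t)=\mu t+\frac{\mu}{\sqrt n}\int_0^t(\hat Z^n(s)\wedge\beta)\,ds,
\qquad
\tau_2^n(t)=\nu t+\frac{\nu}{\sqrt n}\int_0^t\hat Z^n(s)\,ds,\\
\tau_3^n(t)=\mu t+\frac{\nu}{\sqrt n}\int_0^t(\hat Q^n(s)-\hat Z^n(s))\,ds.
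\end{gathered}
\end{equation}
Substitute $N_i(nu)=nu+\sqrt n\,B_i^n(u)$ in \eqref{eq:Z}--\eqref{eq:Q},
center, and divide by $\sqrt n$. The terms of order $n$ cancel, and the
integrals in \eqref{eq:clocks} add up to $\int_0^tb_1(\hat Z^n(s))\,ds$ in the
first equation and to $\int_0^tb_2(\hat Q^n(s))\,ds$ in the second. Let
$\delta_n:=\kappa_n-\kappa$, so that $\hat Q^n-\delta_n\le\kappa$, with
equality exactly when the station is full. In view of \eqref{eq:loss},
$\blt X^n:=(\hat Z^n,\hat Q^n-\delta_n,\hat Y^n)$ is a solution with input
$\blt w^n$ given by
\begin{equation}\label{eq:input}
\begin{split}
w_1^n(t)&=\hat Z^n(0)+B_0^n((\nu+\mu)t)-B_1^n(\tau_1^n(t))-B_2^n(\tau_2^n(t)),\\
w_2^n(t)&=\hat Q^n(0)+B_0^n((\nu+\mu)t)-B_2^n(\tau_2^n(t))-B_3^n(\tau_3^n(t))
          -\delta_n(1+\nu t).
\end{split}
\end{equation}

\medskip\noindent
\emph{Step 3: the inputs converge.}
Fix $T>0$. Since $0\le Z^n\le Q^n\le K^n$, we have $0\le\tau_i^n(t)\le ct$,
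where $c:=(\nu+\mu)\sup_nK^n/n<\infty$. The $B_i^n$ converge u.o.c., so they
are bounded on compact intervals, uniformly in $n$. Hence,
$\sup_n\|\blt w^n\|_T<\infty$. Applying \eqref{eq:lipschitz} to $\blt X^n$ and
$\blt X^{n_0}$ yields $\sup_n\|\blt X^n\|_T<\infty$.

By \eqref{eq:clocks}, the functions $\tau_1^n(t)$, $\tau_2^n(t)$,
$\tau_3^n(t)$ therefore converge uniformly on $[0,T]$ to $\mu t$, $\nu t$,
$\mu t$. Moreover, $\|B_i^n-B_i\|_{cT}\to0$, and $B_i$ is uniformly continuous
on $[0,cT]$. Thus $\|\blt w^n-\blt w\|_T\to0$, where
\begin{equation}\label{eq:limitinput}
\begin{split}
w_1(t)&:=\hat Z(0)+B_0((\nu+\mu)t)-B_1(\mu t)-B_2(\nu t),\\
w_2(t)&:=\hat Q(0)+B_0((\nu+\mu)t)-B_2(\nu t)-B_3(\mu t).
\end{split}
\end{equation}

\medskip\noindent
\emph{Step 4: the paths converge to a solution.}
Applying \eqref{eq:lipschitz} to $\blt X^n$ and $\blt X^m$ now shows that
$(\blt X^n)$ is a Cauchy sequence in $\|\cdot\|_T$ for every $T$. Let
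$\blt X=(\hat Z,\hat Q,\hat Y)$ be its u.o.c.\ limit. It is continuous, because
the coordinates of $\blt X^n$ have jumps of size at most $1/\sqrt n$. The two
integral equations pass to the limit, as do the first three conditions in
\eqref{eq:regulator}.

For the last condition, suppose that $\hat Q<\kappa$ on an interval $[s,t]$.
By continuity and uniform convergence, $\hat Q^n-\delta_n<\kappa$ on $[s,t]$
for all large $n$. Then $\hat Y^n(t)=\hat Y^n(s)$, and hence
$\hat Y(t)=\hat Y(s)$. Countably many such intervals cover
$\{\hat Q<\kappa\}$, so this set has no $d\hat Y$-mass. Thus, $\blt X$ is a
solution with input $\blt w$. Since $\delta_n\to0$, we have shown that
$(\hat Z^n,\hat Q^n,\hat Y^n)\to\blt X$ u.o.c., almost surely. Convergence in
distribution follows.

\medskip\noindent
\emph{Step 5: the law of the limit.}
By \eqref{eq:limitinput}, $\blt w-\blt w(0)$ is a driftless Brownian motion
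independent of $\blt w(0)$. At time $t$, each component has variance
$2(\nu+\mu)t$, and the shared terms $B_0$ and $B_2$ give the covariance
$(\nu+\mu)t+\nu t$. Dividing by $\sqrt{2(\nu+\mu)}$ defines
$(W_{\hat Z},W_{\hat Q})$ and gives \eqref{eq:SDE}.

Pathwise uniqueness is \eqref{eq:lipschitz} with $\blt w=\blt w'$. By the same
inequality, on the set of continuous inputs that admit a solution, the
solution on $[0,T]$ is a Lipschitz function of the input on $[0,T]$. This
function extends continuously to the closure of its domain, so it is
measurable. Hence, every solution of \eqref{eq:SDE}--\eqref{eq:regulator} is
adapted, and its law is determined by that of its input. \qed

\section{Concluding Remarks}\label{sec:conclusion}

We have derived the Halfin--Whitt limit of \cite{AVZ} from a single pathwise
inequality and the Poisson functional central limit theorem. The proof relies
on the monotonicity of the two drifts and on the fact that $Q(\cdot)$ has an
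equation of its own, which determines the regulator.

The Poisson assumption on the arrivals is used only in Step~1 and to identify
the Brownian motion in Step~5. Suppose that the arrivals are given instead by
counting processes $A^n$ with unit jumps, independent of the initial state and
of $N_1,N_2,N_3$, and that $(A^n(t)-\lambda^nt)/\sqrt n$ converges in
distribution in $\D$ to a continuous process $\hat A(t)$. Then the same proof
gives convergence to the unique solution with input \eqref{eq:limitinput},
where $\hat A(t)$ replaces $B_0((\nu+\mu)t)$. An extension of this kind is
mentioned in \cite{AVZ}. Our argument concerns bounded time intervals and does
not address the stationary distribution of the limit, which \cite{AVZ} leaves
open.

\end{document}
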